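\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,enumitem,amsmath,amssymb,amsthm,geometry,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\G}{\mathcal G}
\newcommand{\J}{\mathcal J}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\sT}{\mathsf T}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\capa}{Cap}

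\title{Stochastic Thermoelastic Contact in the Fluctuation--Dissipation Limit: Critical Gaussian Chaos as the Effective Contact Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic thermoelastic contact model of Song, Zhang and Huang is driven by trace-class noise, which stands for coarse-grained thermal fluctuations. We determine what becomes of the model when the noise has the fluctuation--dissipation covariance and the coarse-graining length $\eps$ tends to zero. For a planar periodic layer, the gap to the foundation must be renormalized by $\ell(2\log\frac1\eps-\frac52\log\log\frac1\eps+O(1))$, where $\ell$ is an explicit material length. The solutions then converge to the unique solution of a new coupled system. Friction disappears, and the nonmonotone normal response becomes a constant traction. The nonpenetration constraint becomes an exponential compliance law, whose coefficient is the critical Gaussian multiplicative chaos of the thermal displacement. No smallness condition is needed for the convergence. The main step is a homogenization theorem for the thin obstacle problem with a logarithmically correlated Gaussian obstacle.
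\end{abstract}

\noindent\textbf{Keywords:} stochastic differential variational--hemivariational inequality; Signorini problem; renormalization; critical Gaussian multiplicative chaos; random homogenization.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 49J40, 60H15, 60G57, 60G70, 35B27, 74M15.

\section{Introduction}

A heated elastic body near a rigid foundation obeys two laws of different kinds. Its temperature $x$ diffuses under random forcing, and its displacement $u$ adjusts at once to the thermal stress, subject to contact conditions. Song, Zhang and Huang \cite{SZH} proved well-posedness for such systems, which they call stochastic differential variational--hemivariational inequalities. With one additive noise $W_\eps$ written separately, their contact model reads
\begin{equation}\label{eq:system}
\left\{
\begin{aligned}
&dx=[Ax+Bu+r]\,dt+[C_0x+D_0u+\sigma_0]\,dW+dW_\eps,\qquad A=\kappa\Delta-\rho,\\
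&u\in K_\eps=\{w\in V:\ w_\nu\le g_\eps\text{ on }\Gamma_C\},\\
&a(u-\G x-\lambda,w-u)+\varphi(u,w)-\varphi(u,u)+J^\circ(u_\nu;w_\nu-u_\nu)\ge0\quad\forall w\in K_\eps .
\end{aligned}
\right.
\end{equation}
Here $a$ is the elastic form, $\G x$ is the free thermal displacement, $\lambda$ is the load and $g_\eps$ is the gap. The bifunction $\varphi$ describes slip-dependent friction, and $J$ is a nonconvex normal potential.

The theory in \cite{SZH} requires trace-class noise, which is interpreted there as a coarse-graining of thermal fluctuations. For the heat equation with generator $A$, the fluctuation--dissipation relation prescribes the covariance $-2\theta A$, with $\theta>0$. The equilibrium temperature is then a spatial white noise. It is therefore natural to give $W_\eps$ the covariance
\begin{equation}\label{eq:Q}
Q_\eps=-2\theta A\,e^{2\eps^2\Delta}
\end{equation}
and to ask: \emph{which contact law remains when the coarse-graining is removed?} For $\eps=0$ the boundary displacement is only a distribution, so none of the three contact conditions in \eqref{eq:system} has a meaning.

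We answer this question for a planar periodic layer with Lam\'e constants $\lambda_0,\mu_0$ and thermal coefficient $\alpha$. There is a deterministic critical gap
\begin{equation}\label{eq:gap}
g^*_\eps=\ell\Bigl(2\log\frac1\eps-\frac52\log\log\frac1\eps+O(1)\Bigr),
\qquad \ell=\frac{\alpha}{2(\lambda_0+\mu_0)}\sqrt{\frac\theta\pi}.
\end{equation}
If $g_\eps-g_\eps^*\to g\in\R$, the displacement converges to $\G\xi+v$, where $\xi$ is the equilibrium temperature field and $v$ has finite energy. The limiting tangential traction is zero. Up to a constant traction left by $J$, the limiting contact pressure is the measure
\begin{equation}\label{eq:law}
p_t(dz)=\exp\Bigl(\frac{v_\nu(t,z)-g}{\ell}\Bigr)\,M_t(dz),
\end{equation}
where $M_t$ is the critical Gaussian multiplicative chaos of the normal trace of $\G\xi(t)$. The chaos is critical for all values of the material constants.

Exponential laws between pressure and separation have a long history in rough contact. They arise in the asperity model of Greenwood and Williamson \cite{GW} with exponentially distributed heights, and in Persson's theory \cite{Persson}, where the stored elastic energy is proportional to the pressure. Zhou, Wang and M\"uller \cite{ZWM} studied the softening of a hard wall by thermal fluctuations, using approximations and simulations. These works concern mean pressures. The law \eqref{eq:law} is local and is obtained from the variational inequality by a limit theorem.

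That oscillating obstacles produce an additional energy goes back to Cioranescu and Murat \cite{CM} and to Dal Maso and Longo \cite{DL}, who described the general form of the limit. Random thin obstacles were homogenized by Caffarelli and Mellet \cite{CaM} and by Focardi \cite{Foc}. In those two papers the obstacle is carried by small sets placed along a lattice, their capacities are stationary and ergodic, and the effective term is deterministic and quadratic. Our obstacle is correlated on all scales, and the contact sets are selected by its extreme values. The effective term is exponential and remains random. To our knowledge, no homogenization theorem was available for such obstacles.

Critical chaos was constructed by Duplantier, Rhodes, Sheffield and Vargas \cite{DRSV1,DRSV2}; see also \cite{JS,JSW,Lacoin}. It is known to govern the maximum of a logarithmically correlated field \cite{Madaule,DRZ}. For the planar discrete free field with variance of order $n$, it governs the local maxima at bounded depth below the maximum \cite{BL} and the points at depth of order $\sqrt n$ \cite{BGL}. Extreme level sets of branching Brownian motion were analyzed in \cite{CHL}.

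The contact problem selects an intermediate depth. Put $n=\log(1/\eps)$. A peak of width $\eps^{1-o(1)}$ has capacity of order $1/n$, so of order $n$ peaks must touch the foundation to carry a finite force. The foundation must therefore lie at depth $\ell\log n$ below the highest peak. This is why \eqref{eq:gap} contains $\frac52$ where the expansion of the maximum contains $\frac32$. To make this rigorous we count the peaks at that depth and control their mutual logarithmic energy. We use the splitting into coarse and fine fields of \cite{BDZ,DRZ}, comparison with a $\star$-scale invariant field as in \cite{JSW}, and truncated second moments as in \cite{DRSV1,Lacoin}. The disappearance of friction is an averaging effect of the kind found by Albeverio, Haba and Russo \cite{AHR} for bounded nonlinearities.

The paper makes the following contributions.
\begin{enumerate}[label=(\roman*)]
\item A law of large numbers, with an energy estimate, for the peaks at depth of order $\log n$ (Proposition~\ref{prop:lln}).
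\item The homogenized energy of a logarithmically correlated thin obstacle, for a general spectral cutoff (Theorem~\ref{thm:hom}).
\item Convergence of all mild solutions of \eqref{eq:system} to a well-posed system with the law \eqref{eq:law}, and an exact formula for the elastic energy lost in the limit (Theorem~\ref{thm:main}).
\item Sharpness of \eqref{eq:gap}. The pressure $p_t$ vanishes if $g_\eps-g^*_\eps\to+\infty$, and the energy diverges if $g_\eps-g_\eps^*\to-\infty$.
\end{enumerate}

Section~\ref{sec:prelim} contains the tools, and Section~\ref{sec:model} the model and its assumptions. The homogenization theorem is proved in Section~\ref{sec:hom} and applied to \eqref{eq:system} in Section~\ref{sec:app}. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

\begin{center}\small
\begin{tabular}{@{}p{0.2\textwidth}p{0.73\textwidth}@{}}
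\hline
Symbol & Meaning\\ \hline
$\T$, $|z|$ & the circle $\R/2\pi\mathbb Z$, and the distance from $z$ to $0$;\\
$\hat w(m)$ & the Fourier coefficients, $w=\sum_m\hat w(m)e^{imz}$;\\
$[w]$, $\norm w_{1/2}$ & $[w]^2=2\sum_m|m||\hat w(m)|^2$, and the norm $([w]^2+\norm w_{L^2}^2)^{1/2}$ of $H^{1/2}=H^{1/2}(\T)$;\\
$\gamma$, $n$ & $\gamma=\sqrt2$ and $n=\log(1/\eps)$;\\
field & a real, centered, rotation-invariant Gaussian distribution on $\T$;\\
spectrum of $F$ & the sequence $c(m)=\E|\hat F(m)|^2$;\\
$C$ & a positive constant, independent of $\eps$, that may change from line to line.\\ \hline
\end{tabular}
\end{center}

\subsection{Logarithmically correlated fields}

The Salem--Zygmund inequality \cite[Chapter~6]{Kahane}, applied to dyadic blocks, gives for a field with spectrum $c$
\begin{equation}\label{eq:SZ}
\E\norm F_\infty\le C\sum_{j\ge0}\sqrt{j+1}\,\Bigl(\sum_{2^j\le|m|+1<2^{j+1}}c(m)\Bigr)^{1/2}.
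\end{equation}
We also use a special case of \cite[Proposition~1.1 and Lemma~2.2]{DRZ}.

\begin{theorem}[Ding--Roy--Zeitouni]\label{thm:DRZ}
Let $(\phi_v)_{0\le v<N}$ be a centered Gaussian vector whose covariance differs from $\log N-\log(1\vee|v-v'|)$ by at most $C_*$. Put $\mathsf m_N=\gamma\log N-\frac3{2\gamma}\log\log N$. With $C$ depending only on $C_*$, the probability that $\max_v\phi_v>\mathsf m_N+y$ is at most $Cye^{-\gamma y-y^2/(C\log N)}$ for $y\ge1$. It is at least $C^{-1}ye^{-\gamma y}$ for $1\le y\le\sqrt{\log N}$.
\end{theorem}

For $0\le a<b$, we say that a field is \emph{of type $(a,b)$} if
\[
\sum_m\Bigl|c(m)-\frac{\one\{e^a<|m|\le e^b\}}{2|m|}\Bigr|\le C,\qquad \sum_m m^2c(m)\le Ce^{2b}.
\]
Recall that $\sum_{1\le m\le N}m^{-1}\cos mz=\log(N\wedge|z|^{-1})+O(1)$. The covariance $K$ of such a field therefore satisfies
\begin{equation}\label{eq:cov}
K(z)=\log_+\frac{e^{-a}}{|z|\vee e^{-b}}+O(1),\qquad |K'|\le Ce^b,\qquad|K''|\le Ce^{2b}.
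\end{equation}

\begin{lemma}\label{lem:tail}
Let $F$ be of type $(a,b)$ with $t=b-a\ge2$, and let $\sT(y)=\Pp(\max_{[0,e^{-a}]}F>\gamma t+y)$. Then
\[
\sT(y)\le Ct^{-3/2}(y_++\log t)\,e^{-\gamma y-y_+^2/(Ct)}\qquad(y\in\R).
\]
For large $t$, we also have $\sT(y)\ge C^{-1}t^{-3/2}ye^{-\gamma y}$ when $1\le y\le\sqrt t/2$.
\end{lemma}

\begin{proof}
Take $e^{-b}$ as the unit of length and let $N=\lceil e^t\rceil$. Theorem~\ref{thm:DRZ} applies to $(F(v))_{0\le v<N}$ and gives the lower bound. By \eqref{eq:cov} it also applies, uniformly in $j\ge1$ and $0\le i<2^j$, to
\[
\phi^{j,i}_v=F(v)+2^j\bigl(F(v+(i+1)2^{-j})-F(v+i2^{-j})\bigr).
\]
Suppose that $F(v)\le h$ and $\phi_v^{j,i}\le h+j$ for all $v,j,i$. Summing along the binary expansion of $z\in[v,v+1)$ gives
$F(z)\le F(v)+\sum_{j\ge1}2^{-j}(h-F(v)+j)=h+2$.
Since $e^\gamma>2$, a union bound yields $\Pp(\max F>\mathsf m_N+y+2)\le Cye^{-\gamma y-y^2/(Ct)}$ for $y\ge1$. This is the upper bound at levels above $\mathsf m_N+3$. At lower levels the claimed bound exceeds one if $C$ is large.
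\end{proof}

\subsection{Critical Gaussian multiplicative chaos}

Fix an even, nonnegative, positive definite $\varrho\in C_c^\infty(-1,1)$ with $\varrho(0)=1$. Let $\tilde\varrho\ge0$ be its Fourier transform on $\R$, and let $\Theta(t)=\pi^{-1}\int_{|t|}^\infty\tilde\varrho$. Then $\Theta$ is Lipschitz and rapidly decreasing, and $0\le\Theta\le1=\Theta(0)$. For $k\ge0$, the kernel $G_k(z)=\int_k^\infty\varrho(e^u|z|)\,du$ on $\T$ satisfies
\begin{equation}\label{eq:G}
0\le G_k(z)\le\log_+\frac{e^{-k}}{|z|},\qquad \hat G_k(m)=\frac{1-\Theta(e^{-k}m)}{2|m|}>0,
\end{equation}
where the quotient is extended by continuity to $m=0$.

Let $X_u(z)$ be the continuous centered Gaussian process with covariance
$\E X_u(z)X_{u'}(z')=\int_0^{u\wedge u'}\varrho(e^{t}|z-z'|)\,dt$.
Denote its filtration by $(\F_u)$ and its distributional limit by $X$. Put $S_u(z)=\gamma u-X_u(z)$. Each $u\mapsto X_u(z)$ is a Brownian motion. The increments after time $j$ at two points at distance at least $e^{-j}$ are independent. The field $X_j$ is of type $(0,j)$.

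For a field $Z$ and a smooth, nonnegative, compactly supported mollifier $\phi_\eta$ of width $\eta$, we write
\begin{equation}\label{eq:chaos}
M_Z=\lim_{\eta\to0}\sqrt{\log(1/\eta)}\,\exp\bigl(\gamma Z*\phi_\eta-\E(Z*\phi_\eta)^2\bigr)\,dz
\end{equation}
when this weak limit exists in probability. It is then a measurable function of $Z$. The next result is due to \cite{DRSV1,DRSV2,JS}. In this form it is \cite[Theorems~1.3, 1.7 and 1.8]{Lacoin}, applied on arcs of $\T$.

\begin{theorem}\label{thm:chaos}
Almost surely, $\int e^{u-\gamma S_u}dz\to0$ as $u\to\infty$, and $S_ue^{u-\gamma S_u}dz$ converges weakly to a finite nonnegative measure $\mu$ with full support. Moreover, $M_X=\sqrt{2/\pi}\,\mu$.
\end{theorem}

By Girsanov's theorem, $(S_t(z))_{t\le u}$ is a standard Brownian motion under $e^{u-\gamma S_u(z)}\Pp$. The transition density of Brownian motion killed at zero is
\begin{equation}\label{eq:killed}
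\mathsf p_t(x,x')=\frac{e^{-(x-x')^2/2t}}{\sqrt{2\pi t}}\bigl(1-e^{-2xx'/t}\bigr)\le\sqrt{\frac2\pi}\,\frac{xx'}{t^{3/2}}\,e^{-(x-x')^2/2t}\qquad(x,x'>0).
\end{equation}

\begin{lemma}\label{lem:barrier}
For $\beta\ge1$, the event $\B_\beta=\{S_u(z)>-\beta\text{ for all }u,z\}$ satisfies $\Pp(\B_\beta^c)\le C\beta e^{-\gamma\beta}$.
\end{lemma}

\begin{proof}
Let $\tau$ be the first time at which $\min_zS_\tau(z)=-\beta$. On $\{\tau\le j\}$, the increment $X_j-X_\tau$ at a minimizing point is nonnegative with conditional probability at least $\frac12$. By Lemma~\ref{lem:tail},
\[
\Pp(j-2\le\tau\le j)\le2\Pp\bigl(\max X_j\ge\gamma(j-2)+\beta\bigr)\le Cj^{-3/2}(\beta+\log j)e^{-\gamma\beta}.
\]
Now sum over $j\ge2$.
\end{proof}

\subsection{Capacity}

For open $O\subset\T$, let $\capa O=\inf\{\norm w_{1/2}^2:w\ge\one_O\text{ a.e.}\}$. A set is \emph{polar} if it lies in open sets of arbitrarily small capacity. We identify elements of $H^{1/2}$ with their quasi-continuous versions. We use three standard facts \cite[Sections~1.4 and 2.1]{FOT}. Composition with a contraction of $\R$ that fixes $0$ does not increase the norm. The truncations of $w$ converge to $w$ in norm. A norm-convergent sequence has a subsequence that converges outside a polar set.

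For a finite measure $M$ that charges no polar set, put
\[
\J_M(w)=\int_\T e^{\gamma w}\,dM\in[0,\infty],\qquad w\in H^{1/2}.
\]

\begin{lemma}\label{lem:cap}
\begin{enumerate}[label=(\roman*)]
\item If $w_j\rightharpoonup w$ in $H^{1/2}$, then $w_j\to w$ in $M$-measure. In particular, $\J_M$ is weakly sequentially lower semicontinuous.
\item Every $w\in H^{1/2}$ is a norm limit of trigonometric polynomials $w_j$ with $\J_M(w_j)\to\J_M(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $|w_j-w|\wedge1$ are bounded in $H^{1/2}$ and tend to zero in $L^2$, hence weakly in $H^{1/2}$. By Mazur's lemma, every subsequence has convex combinations that tend to zero in norm and $M$-almost everywhere. So the $M$-integrals cannot stay away from zero along a subsequence. Together with Fatou's lemma, this proves (i). For (ii), truncate $w$, take Fej\'er means, and use monotone and dominated convergence.
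\end{proof}

\section{The fluctuating contact system and standing assumptions}\label{sec:model}

Let $D=\T\times(0,1)$, with coordinates $(z,\zeta)$. The contact boundary is $\Gamma_C=\{\zeta=0\}\cong\T$, with normal $\nu=(0,-1)$. The body is clamped on $\Gamma_D=\{\zeta=1\}$. Let $\mu_0$, $\lambda_0+\mu_0$, $\alpha$, $\kappa$ and $\theta$ be positive, and let $\rho\ge0$. The space $V=\{v\in H^1(D;\R^2):v=0\text{ on }\Gamma_D\}$ carries the inner product
\[
a(v,w)=\int_D\bigl(\lambda_0\diver v\diver w+2\mu_0\,e(v):e(w)\bigr),
\]
where $e(v)$ is the symmetric gradient. We write $v_\nu,v_\tau$ for the normal and tangential traces on $\Gamma_C$. The identities
\[
a(\G x,w)=\alpha\int_Dx\diver w,\qquad a(\N b,w)=\int_{\Gamma_C}b\cdot w
\]
define a bounded operator $\G:L^2(D)\to V$ and a compact operator $\N:L^2(\Gamma_C;\R^2)\to V$.

The Laplacian has Neumann conditions on $\Gamma_C$ and Dirichlet conditions on $\Gamma_D$. Let $(e_i)$ be an orthonormal eigenbasis, with $Ae_i=-a_ie_i$. Let $\xi^i$ be independent stationary solutions of $d\xi^i=-a_i\xi^idt+\sqrt{2a_i}\,d\beta^i$, on the filtered space that carries $W$. At each time, $\xi(t)=\sqrt\theta\sum_i\xi^i(t)e_i$ is a white noise on $D$. The process $\xi_\eps=e^{\eps^2\Delta}\xi$ solves $d\xi_\eps=A\xi_\eps dt+dW_\eps$, which defines a Wiener process $W_\eps$ with the trace-class covariance \eqref{eq:Q}.

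\begin{assumption}\label{ass:heat}
The process $W$ is a trace-class Wiener process, and $\mathcal L_2^0$ is the associated space of $L^2(D)$-valued Hilbert--Schmidt integrands. The operator $B:V\to L^2(D)$ is bounded. The operators $C_0:L^2(D)\to\mathcal L_2^0$ and $D_0:V\to\mathcal L_2^0$ are Hilbert--Schmidt. The processes $r$, $\sigma_0$, $\lambda$ are predictable and square integrable on $[0,T]\times\Omega$, with values in $L^2(D)$, $\mathcal L_2^0$, $V$. The initial value is $\xi_\eps(0)+\vartheta^0$, where $\vartheta^0\in L^2(\Omega;L^2(D))$ is measurable at time zero.
\end{assumption}

\begin{assumption}\label{ass:contact}
We have $\varphi(u,w)=\int_{\Gamma_C}k(|u_\tau|)|w_\tau|$, and $J(w)=\int_{\Gamma_C}j(w)$ on $L^2(\Gamma_C)$. The function $k\ge0$ is Lipschitz and has a finite limit $k_\infty$ at infinity. The function $j$ is Lipschitz, and its Clarke gradient $\partial j(y)$ shrinks to a point $j_\pm$ as $y\to\pm\infty$. We put $\bar\jmath=(j_++j_-)/2$.
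\end{assumption}

A constant Tresca threshold can be included in $k$.

\begin{definition}
A \emph{mild solution} of \eqref{eq:system} is a predictable, square-integrable pair $(x_\eps,u_\eps)$ with values in $L^2(D)\times V$. It satisfies the variation-of-constants form of the first line, and the other two lines $dt\otimes\Pp$-almost everywhere.
\end{definition}

If $\partial j$ is relaxed monotone and the smallness condition of \cite{SZH} holds, then a unique mild solution exists for each $\eps>0$ \cite[Theorems~4.10 and 5.1]{SZH}. In that case the equilibrium is a Lipschitz function of $\G x+\lambda$, so the standard-Borel hypothesis used there for measurability is not needed. Our convergence theorem applies to any family of mild solutions, with or without smallness.

\begin{example}
Take $k(y)=k_\infty+\eta e^{-y}$ with $k_\infty\ge0$, $j(y)=-\eta e^{-y^2}$, $B=\diver$, and $C_0,D_0$ of finite rank. These data describe slip weakening and a nonconvex adhesive well. They are admissible for all $\eta>0$, and they satisfy the smallness condition for small $\eta$.
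\end{example}

\section{Homogenization of a logarithmically correlated obstacle}\label{sec:hom}

This section is independent of the mechanical model, and its auxiliary notation is local to it.

\begin{assumption}\label{ass:field}
The fields $Z_\eps$, $0\le\eps\le1$, satisfy $Z_\eps\to Z_0$ in $L^2(\Omega;H^{-1}(\T))$. Their spectra satisfy
\[
c_\eps(m)=\frac{\chi(\eps m)}{2|m|}+O(e^{-|m|/2})\qquad(m\ne0),
\]
uniformly in $\eps$. Here $\chi\ge0$ is even and $C^1$, $\chi(0)=1$, and $\chi,\chi'$ are rapidly decreasing.
\end{assumption}

We work along an arbitrary sequence $\eps\to0$, indexed by $n=\log(1/\eps)$, and $n$ is always large.

\begin{definition}\label{def:hom}
Let $\psi_n\in C(\T)$, and let $M$ be a finite measure that charges no polar set. We write $\psi_n\leadsto M$ if the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $w_n\rightharpoonup w$ in $H^{1/2}$ and $w_n+\psi_n\le0$ along a subsequence, then $\liminf\frac12[w_n-w]^2\ge\J_M(w)$ along it.
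\item For every smooth $w$ there are $w_n\rightharpoonup w$ with $w_n+\psi_n\le0$ and $\limsup\frac12[w_n-w]^2\le\J_M(w)$.
\end{enumerate}
\end{definition}

Let $R$ be smooth and let $R_n\to R$ in $C(\T)$. Shifting $w_n$ by $R\pm\norm{R_n-R}_\infty$ shows that
\begin{equation}\label{eq:shift}
\psi_n\leadsto M\quad\Longrightarrow\quad\psi_n+R_n\leadsto e^{\gamma R}M.
\end{equation}

\subsection{Separation of scales}

Set
\[
s=\lfloor n-n^{9/10}\rfloor,\qquad d=n-s,\qquad\delta=e^{-s},\qquad y_0=n^{1/100},\qquad y_1=n^{12/25}.
\]
Thus $\log n\ll y_0\ll\sqrt d\ll y_1\ll\sqrt s$. Define $\chi_n(t)=\frac1{2\pi}\int\chi(t-e^{-d}t')\tilde\varrho(t')\,dt'$. This function is positive, and its inverse Fourier transform is supported in $[-e^d,e^d]$. Also $|\chi_n(t)-\chi(t)|\le C_je^{-d}(1+|t|)^{-j}$ for every $j$.

Let $Y=Y_n$ be a field with spectrum $\chi_n(\eps m)\hat G_s(m)$, independent of the process $(X_u)$. It is smooth and of type $(s,n)$, and its covariance vanishes for $|z|>2\delta$. By \eqref{eq:SZ} and Gaussian concentration, the event
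\[
\Omega_n=\{\norm{X_s'}_\infty\le n^{3/4}/\delta,\ \ \norm{Y'}_\infty\le n^{3/4}/\eps\}
\]
satisfies $\Pp(\Omega_n^c)\le\exp(-n^{3/2}/C)$.

\begin{lemma}\label{lem:couple}
There are fields $\tilde Z_\eps=X_s+Y+R_n$ and $\tilde Z_0=X+R$ with the laws of $Z_\eps$ and $Z_0$, where $R$ is smooth. In probability, $\norm{R_n-R}_\infty\to0$ and $\tilde Z_\eps\to\tilde Z_0$ in $H^{-1}$. The chaos $M_{\tilde Z_0}$ exists and is a deterministic positive multiple of $e^{\gamma R}\mu$.
\end{lemma}

\begin{proof}
The spectrum $\tilde c_\eps$ of $X_s+Y$ is positive, and
\[
2|m|\tilde c_\eps(m)=\chi_n(\eps m)-\Theta(m)+(1-\chi_n(\eps m))\Theta(\delta m).
\]
Since $|1-\chi_n(\eps m)|\le Ce^{-d}(1+\delta|m|)$, we obtain
\begin{equation}\label{eq:specdiff}
|\tilde c_\eps(m)-c_\eps(m)|\le C(1+|m|)^{-4}+Ce^{-d}(1+|m|)^{-1}(1+\eps|m|)^{-2}.
\end{equation}
Define $\tilde Z_\eps$ by applying the Fourier multiplier $(c_\eps/\tilde c_\eps)^{1/2}$ to $X_s+Y$. Define $\tilde Z_0$ by applying $(c_0/\hat G_0)^{1/2}$ to $X$. Each Fourier coefficient of $\tilde Z_\eps$ and of $R_n$ converges in $L^2(\Omega)$, which gives the convergence in $H^{-1}$.

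The spectrum of $R_n$ is $(\sqrt{c_\eps}-\sqrt{\tilde c_\eps})^2\le|c_\eps-\tilde c_\eps|$. By \eqref{eq:SZ} and \eqref{eq:specdiff}, the part of $R_n$ with frequencies above $N$ has expected supremum at most $C/N+Cn^{3/2}e^{-d/2}$. The spectrum of $R$ is at most $|c_0-\hat G_0|$, which decreases rapidly. Hence $R$ is smooth and $R_n\to R$ uniformly in probability.

Finally, $\E(\tilde Z_0*\phi_\eta)^2-\E(X*\phi_\eta)^2$ converges to $\sum_m(c_0-\hat G_0)(m)$. The last assertion follows from Theorem~\ref{thm:chaos}.
\end{proof}

\subsection{Peaks of the fine field}

Put $\bar Y=Y-\gamma d$ and $\sT(y)=\Pp(\max_{[0,\delta]}\bar Y>y)$. Lemma~\ref{lem:tail} applies to $\sT$ with $t=d$.

Call $z$ a \emph{peak} if $y_0<\bar Y(z)\le y_1$ and $Y(z)>Y(z')$ whenever $0<|z-z'|\le\delta$. Let $\Pi$ be the set of peaks. Distinct peaks are more than $\delta$ apart. The marked point process $\{(z,\bar Y(z)):z\in\Pi\}$ has independent restrictions to sets more than $4\delta$ apart. By rotation invariance its intensity has the form $e^s\,dz\,\Lambda(dy)$, and
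\begin{equation}\label{eq:LambdaT}
\Lambda((y,\infty))\le\sT(y).
\end{equation}

Partition $\T$ into equal \emph{cells} $I$, of length between $\delta/(2n)$ and $\delta/n$. Let $z_I$ be the center of $I$, and let $y_I=\sup_I\bar Y$. A cell is \emph{regular} if
\[
y_I>y_0,\qquad \bar Y\le y_1\text{ on }\{|z-z_I|\le2\delta/n\},\qquad\bar Y\le y_0\text{ on }\{2\delta/n\le|z-z_I|\le10\delta\}.
\]
The maximum of $Y$ on a fixed closed arc is almost surely attained at a single point \cite[Lemma~2.6]{KP}. So for a regular cell there is exactly one peak within $10\delta$ of $z_I$. This peak lies within $2\delta/n$ of $z_I$, and its height is at least $y_I$. Let $\sT^*(y)=\Pp(I\text{ is irregular and }y_I>y)$.

\begin{lemma}\label{lem:peaks}
We have
\begin{equation}\label{eq:Tstar}
e^{\gamma y}\sT^*(y)\le Cd^{-3/2}y_0\quad(y\le y_0),\qquad e^{\gamma y}\sT^*(y)\le n^{-10}y^{-3}\quad(y>y_0).
\end{equation}
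The numbers $\mathcal I_n=\int ye^{\gamma y}\Lambda(dy)$ satisfy $C^{-1}\le\mathcal I_n\le C$.
\end{lemma}

\begin{proof}
For $y\le y_0$ and for $y\ge y_1$, use $\sT^*\le\sT$, Lemma~\ref{lem:tail} and $y_1^2/d\sim n^{3/50}$.

Let $y_0<y<y_1$. The second condition of regularity fails with probability at most $\sT(y_1)$. Suppose that $y_I>y$, that the third condition fails, and that $\Omega_n$ holds. A grid of mesh $\eps/n$ then contains points $z,z'$, within $11\delta$ of $z_I$, such that
\[
|z-z'|\ge\delta/n,\qquad Y(z)+Y(z')\ge2\gamma d+y+y_0-1.
\]
There are at most $Cn^2e^{2d}$ such pairs of grid points. For each of them, \eqref{eq:cov} gives $\E e^{\gamma(Y(z)+Y(z'))}\le Cn^2e^{2d}$. By Markov's inequality,
\[
\sT^*(y)\le\sT(y_1)+Cn^4e^{-\gamma(y+y_0)}+\Pp(\Omega_n^c).
\]
After multiplication by $e^{\gamma y}$, each term decays faster than any power of $n$. This proves \eqref{eq:Tstar}.

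Next, $\mathcal I_n=\int_0^\infty(1+\gamma y)e^{\gamma y}\Lambda((y,\infty))\,dy$. The upper bound follows from \eqref{eq:LambdaT} and Lemma~\ref{lem:tail}. At most $2n+2$ cells meet $[0,\delta]$, and each regular one has its peak in $[-\delta,2\delta]$. Therefore
\[
\sT(y)\le3\Lambda((y,\infty))+(2n+2)\sT^*(y).
\]
For $\sqrt d/4\le y\le\sqrt d/2$ it follows that $e^{\gamma y}\Lambda((y,\infty))\ge C^{-1}d^{-3/2}y$. Integrating over this range gives the lower bound.
\end{proof}

Define $L=L_n$ by
\begin{equation}\label{eq:L}
\sqrt{2/\pi}\;s^{-3/2}e^{\gamma L}\,\mathcal I_n=n,\qquad\text{so that}\qquad L=\frac5{2\gamma}\log n+O(1).
\end{equation}
We shall study the obstacle and the cell heights
\[
\psi_n=X_s+Y-\gamma n+L=\bar Y-S_s+L,\qquad h_I=y_I-S_s(z_I)+L.
\]

\begin{lemma}\label{lem:first}
For $\beta\ge1$ and $h\in\R$, with $C$ independent of $\beta$ and $h$,
\begin{align*}
\E\bigl[\one_{\B_\beta}\#\{z\in\Pi:\psi_n(z)>h\}\bigr]&\le Cn\,\beta(\beta+|h|)^2e^{-\gamma h},\\
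\E\bigl[\one_{\B_\beta}\#\{I\text{ irregular}:h_I>h\}\bigr]&\le Cn^{3/4}\beta(\beta+|h|)^2e^{-\gamma h}.
\end{align*}
\end{lemma}

\begin{proof}
For a function $U\ge0$ and a fixed $z$, Girsanov's theorem, \eqref{eq:killed} and \eqref{eq:L} give
\begin{align*}
e^s\,\E\bigl[U(h+S_s(z)-L);\ \min_{u\le s}S_u(z)>-\beta\bigr]
&=\int_{-\beta}^\infty\mathsf p_s(\beta,a+\beta)e^{\gamma a}U(h+a-L)\,da\\
&\le Cn\beta e^{-\gamma h}\int_\R(y+L-h+\beta)_+e^{\gamma y}U(y)\,dy.
\end{align*}
For $U=\sT$, the last integral is at most $C(\beta+|h|)^2$ by Lemma~\ref{lem:tail}. With \eqref{eq:LambdaT} and independence, this gives the first bound. For $U=\sT^*$, the integral is at most $Cd^{-3/2}y_0^3(\beta+|h|)^2$ by \eqref{eq:Tstar}. There are at most $Cne^s$ cells, and $n^2d^{-3/2}y_0^3\le n^{3/4}$. This gives the second bound.
\end{proof}

\subsection{A law of large numbers for the peaks}

Define measures on $\T\times\R$ by
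\[
\eta_n=\frac1n\sum_{z\in\Pi}\boldsymbol\delta_{(z,\psi_n(z))},\qquad\eta=\mu(dz)\,e^{-\gamma h}dh.
\]
Let $f\ge0$ be a bounded Borel function with compact support, and put $c_f=\int fe^{-\gamma h}dh$. Given the process $(X_u)$, the random measure $n^{-1}\sum_{z\in\Pi}f(\psi_n(z))\boldsymbol\delta_z$ has mean $W(z)\,dz$, where
\[
W=e^{s-\gamma S_s}q_n(S_s),\qquad q_n(a)=\frac{e^{\gamma a}}n\int f(y-a+L)\,\Lambda(dy).
\]
From \eqref{eq:LambdaT}, \eqref{eq:L} and $L=o(y_0)$ we get
\begin{equation}\label{eq:q}
\operatorname{supp}q_n\subset[y_0/2,2y_1],\qquad q_n\le n^2,\qquad\sqrt{2/\pi}\,s^{-3/2}\int aq_n(a)\,da\to c_f.
\end{equation}
For an integer $2\le k\le s$, call $z$ \emph{$k$-good} if $S_j(z)\ge\log^2j$ for all integers $j\in[k,s]$. Put
\[
W^\beta(z)=W(z)\one\{\min_{u\le s}S_u(z)>-\beta\},\qquad W^{\beta,k}(z)=W^\beta(z)\one\{z\text{ is $k$-good}\}.
\]

\begin{lemma}\label{lem:second}
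With $C$ depending on $\beta$ and $f$, but not on $k$,
\begin{gather}
\E\bigl[W^\beta(z)-W^{\beta,k}(z)\bigr]\le C(k^{-1/3}+y_0^{-1/2}),\label{eq:bad}\\
\E\iint_{|z-z'|\le e^{1-k}}W^{\beta,k}(z)W^{\beta,k}(z')\log\frac1{|z-z'|}\,dz\,dz'\le Ck^{-2}.\label{eq:energy}
\end{gather}
Moreover, $W\,dz\to c_f\mu$ weakly in probability. Almost surely, $\mu$ charges no polar set.
\end{lemma}

\begin{proof}
By Girsanov's theorem and a union bound, the left side of \eqref{eq:bad} is at most
\[
\sum_{k\le j<s}\int_0^{\beta+\log^2j}\mathsf p_j(\beta,x)\int\mathsf p_{s-j}(x,a+\beta)q_n(a)\,da\,dx.
\]
The time $j=s$ does not contribute, because $y_0/2>\log^2s$. For $j\le s/2$, the inner integral is at most $Cx$ by \eqref{eq:killed} and \eqref{eq:q}. The corresponding term is then at most $Cj^{-3/2}\log^6j$. For $j>s/2$, use $\mathsf p_j(\beta,x)\le Cxs^{-3/2}$. By \eqref{eq:killed}, we also have $\sum_{i\ge1}\mathsf p_i(x,x')\le Cx$ when $x\le x'/2$. These terms therefore sum to at most $Cs^{-3/2}\log^6n\int q_n\le Cy_0^{-1}\log^6n$. This proves \eqref{eq:bad}.

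For $j<s$, we have
\begin{equation}\label{eq:cond}
\E[W^\beta(z)\mid\F_j]=e^{j-\gamma S_j}\one\{\min_{u\le j}S_u>-\beta\}\int\mathsf p_{s-j}(S_j+\beta,a+\beta)q_n(a)\,da .
\end{equation}
The integral is at most $C(S_j+\beta)$ if $j\le s/2$, and at most $n^2$ in all cases. In particular, $\E W^\beta(z)\le C$. Since $S_j\ge\log^2j$ at a $k$-good point, we also get
\[
\E[W^{\beta,k}(z)\mid\F_j]\le Ce^jj^{-4}\qquad(k\le j\le s).
\]
If $|z-z'|\ge e^{-j}$, or if $j=s$, then $W^{\beta,k}(z)$ and $W^{\beta,k}(z')$ are conditionally independent given $\F_j$. In these cases
\begin{equation}\label{eq:twopoint}
\E\bigl[W^{\beta,k}(z)W^{\beta,k}(z')\bigr]\le Ce^jj^{-4}.
\end{equation}
Summing over the shells $e^{-j}\le|z-z'|\le e^{1-j}$ and the set $|z-z'|\le\delta$ proves \eqref{eq:energy}.

Let $\phi\ge0$ be continuous. By conditional independence and \eqref{eq:energy}, the conditional variance of $\int\phi W^{\beta,k}$ given $\F_k$ has mean at most $Ck^{-2}$. With \eqref{eq:bad}, this gives
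\[
\limsup_n\E\Bigl|\int\phi W^\beta-\int\phi\,\E[W^\beta\mid\F_k]\Bigr|\le Ck^{-1/3}.
\]
For fixed $k$ and $x$, we have $\mathsf p_{s-k}(x,a+\beta)\sim\sqrt{2/\pi}\,xas^{-3/2}$ uniformly on the support of $q_n$. By \eqref{eq:q}, \eqref{eq:cond} and dominated convergence,
\[
\E[W^\beta\mid\F_k]\to c_f(S_k+\beta)e^{k-\gamma S_k}\one\{\min_{u\le k}S_u>-\beta\}\quad\text{in }L^1(\Omega\times\T).
\]
On $\B_\beta$ the indicator equals one and $W^\beta=W$. Let $k\to\infty$, using Theorem~\ref{thm:chaos}, and then let $\beta\to\infty$. This shows that $W\,dz\to c_f\mu$.

For the last claim take $c_f=1$. The kernel of the $H^{-1/2}$ norm has a logarithmic singularity. So \eqref{eq:energy}, together with \eqref{eq:twopoint} for $j=k$, gives $\E\norm{W^{\beta,k}}_{H^{-1/2}}\le C_k$. For open $O$,
\[
\int_OW^\beta\le\norm{W^\beta-W^{\beta,k}}_{L^1}+(\capa O)^{1/2}\norm{W^{\beta,k}}_{H^{-1/2}}.
\]
Pass to an almost surely convergent subsequence and apply Fatou's lemma. We obtain
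\[
\E\bigl[\one_{\B_\beta}\sup\{\mu(O):\capa O\le t\}\bigr]\le Ck^{-1/3}+C_k\sqrt t .
\]
Let $t\to0$, then $k\to\infty$, and then $\beta\to\infty$.
\end{proof}

\begin{proposition}\label{prop:lln}
The following limits hold in probability.
\begin{enumerate}[label=(\roman*)]
\item $\eta_n\to\eta$ vaguely, and $\int h_+^2\,d\eta_n\to\int h_+^2\,d\eta$.
\item For every $H$, $\ n^{-1}\sum_{I\text{ irregular}}(h_I+H)_+^2\to0$.
\item Let $k_n\to\infty$ be deterministic, with $k_n\le s$. Let $\Pi_H$ be the set of peaks with $|\psi_n|\le H$, and let $\Pi_H^*$ be its $k_n$-good part. Then
\[
\frac1n\#(\Pi_H\setminus\Pi_H^*)\to0,\qquad\frac1{n^2}\sum_{\substack{z,z'\in\Pi_H^*\\5\delta\le|z-z'|\le e^{1-k_n}}}\log\frac1{|z-z'|}\to0.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Divide $\T$ into arcs of length between $\delta/2$ and $\delta$. Each arc contributes at most $C/n$ to $\int\phi(z)f(h)\,d\eta_n$. Given $(X_u)$, each contribution is independent of all but a bounded number of the others. The conditional variance is therefore at most $Cn^{-1}\int W$, and the conditional mean is $\int\phi W$. Lemma~\ref{lem:second} now gives vague convergence. The rest of (i), and (ii), follow by integrating the bounds of Lemma~\ref{lem:first} in $h$ and using Lemma~\ref{lem:barrier}.

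For (iii), take $f=\one_{[-H,H]}$ and condition on $(X_u)$. At distances of at least $5\delta$, the pair intensity of the peaks is a product. The expectations of the two expressions on $\B_\beta$ are thus bounded by \eqref{eq:bad} and \eqref{eq:energy}. Lemma~\ref{lem:barrier} completes the proof.
\end{proof}

\subsection{The effective energy}

\begin{theorem}\label{thm:hom}
Let Assumption~\ref{ass:field} hold. Then $M_{Z_0}$ exists, and almost surely it has full support and charges no polar set. There are deterministic numbers
\[
m_\eps=\gamma n-\frac5{2\gamma}\log n+O(1)
\]
with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For the copies in Lemma~\ref{lem:couple}, every subsequence has a further subsequence along which, almost surely, $\tilde Z_\eps-m_\eps\leadsto M_{\tilde Z_0}$.
\item Every moment of $\inf\{\norm w_{1/2}:w+Z_\eps\le m_\eps\}$ stays bounded as $\eps\to0$.
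\end{enumerate}
\end{theorem}

\begin{proof}
The claims about $M_{Z_0}$ follow from Lemmas~\ref{lem:couple} and \ref{lem:second}. We shall prove that $\psi_n\leadsto\gamma^{-3}\mu$ along a subsequence. By \eqref{eq:shift} and Lemma~\ref{lem:couple}, this gives (i) with $m_\eps=\gamma n-L+\mathrm{const}$. Observe that
\begin{equation}\label{eq:laplace}
\frac12\int(w(z)+h)_+^2\,d\eta=\gamma^{-3}\J_\mu(w).
\end{equation}

\emph{Step 1: the subsequence.} For $H\in\mathbb N$, choose a continuous $f_H$ with $\one_{[1-H,H-1]}\le f_H\le\one_{[-H,H]}$. Put
\[
\J^H(w)=\frac12\int f_H(h)\bigl((w(z)+h)_+\wedge H\bigr)^2d\eta,
\]
and define $\J_n^H$ in the same way with $\eta_n$. Let $\Theta_k$ be the Fourier multiplier $\Theta(e^{-k}m)$. It is a compact operator from $H^{1/2}$ to $C(\T)$. So for fixed $k$ and $H$, Proposition~\ref{prop:lln}(i) gives
\begin{equation}\label{eq:uniform}
\sup_{\norm w_{1/2}\le k}\bigl|\J_n^H(\Theta_kw)-\J^H(\Theta_kw)\bigr|\to0\quad\text{in probability}.
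\end{equation}
Choose deterministic $k_n\to\infty$, with $k_n\le s$, so slowly that \eqref{eq:uniform} holds with $k=k_n$ for every $H$. Pass to a subsequence along which these limits and those of Proposition~\ref{prop:lln} hold almost surely for all $H\in\mathbb N$, and along which $\Omega_n$ eventually holds. Fix such an outcome.

\emph{Step 2: the lower bound.} Let $w_n\rightharpoonup w$ with $w_n+\psi_n\le0$. Put $\phi_n=\Theta_{k_n}w_n$. Then $\phi_n\rightharpoonup w$ and $\norm{\phi_n'}_\infty\le Ce^{k_n}$.

Fix $H$, and let $\Pi'$ be the set of points of $\Pi_H^*$ that lie in regular cells. These points are at least $9\delta$ apart. A cell contains at most one peak, and $\psi_n\le h_I+n^{-1/4}$ on $I$. Hence Proposition~\ref{prop:lln} gives $\#\Pi_H=O(n)$ and $\#(\Pi_H\setminus\Pi')=o(n)$. Define
\[
p_z=(\phi_n(z)+\psi_n(z))_+\wedge H,\qquad\sigma_n=\frac1n\sum_{z\in\Pi'}p_z\,\mathsf u_z,
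\]
where $\mathsf u_z$ is the uniform probability on the arc of radius $\eps/n$ around $z$. On these arcs, $\phi_n$ and $\psi_n$ oscillate by $o(1)$. The constraint therefore gives
\[
\int(\phi_n-w_n)\,d\sigma_n\ge\frac1n\sum_{z\in\Pi'}p_z^2-o(1).
\]
On the other hand, \eqref{eq:G} and Young's inequality, applied to each Fourier mode, give
\[
\int(\phi_n-w_n)\,d\sigma_n\le\sum_m|m|\bigl(1-\Theta(e^{-k_n}m)\bigr)|\hat w_n(m)|^2+\frac12\iint G_{k_n}(z-z')\,d\sigma_n\,d\sigma_n.
\]
The multiplier $1-\Theta(e^{-k_n}m)$ lies in $[0,1]$ and tends to zero pointwise. So the first term is at most $\frac12[w_n-w]^2+o(1)$. In the double integral, pairs of distinct arcs contribute $o(1)$, by \eqref{eq:G} and Proposition~\ref{prop:lln}(iii). Each $\mathsf u_z$ has self-energy at most $n+\log n+C$. Combining these estimates, we find
\[
\frac12[w_n-w]^2\ge\frac1{2n}\sum_{z\in\Pi'}p_z^2-o(1)\ge\J_n^H(\phi_n)-o(1)=\J^H(\phi_n)-o(1).
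\]
By Lemma~\ref{lem:cap}(i), $\J^H(\phi_n)\to\J^H(w)$. Letting $H\to\infty$ and using \eqref{eq:laplace} proves Definition~\ref{def:hom}(a).

\emph{Step 3: the upper bound.} Let $\zeta_n$ equal $1$ for $|z|\le\delta$, vanish for $|z|\ge n^{-2}$, and be affine in $\log|z|$ in between. For finitely many points $z_i$ and numbers $t_i\ge0$, the function $\Phi_n=\max_it_i\zeta_n(\cdot-z_i)$ satisfies
\begin{equation}\label{eq:corrector}
[\Phi_n]^2\le\frac{\sum_it_i^2}{s-2\log n},\qquad\norm{\Phi_n}_{L^2}^2\le\frac2{n^2}\sum_it_i^2.
\end{equation}
Indeed, $\pi[\Phi_n]^2$ is the least Dirichlet integral of an extension to $\T\times(0,\infty)$. The radial extension of $\zeta_n$ has Dirichlet integral $\pi/(s-2\log n)$. The Dirichlet integral of a maximum is at most the sum of the Dirichlet integrals.

Let $w$ be smooth. At each peak $z$, take $t=(w(z)+\psi_n(z)+4n^{-1/4})_+$. At the center of each irregular cell, take $t=(h_I+\max w+1)_+$. On a regular cell with peak $z$ we have $\psi_n\le\psi_n(z)+3n^{-1/4}$, because $\Omega_n$ holds. Hence $w+\psi_n\le\Phi_n$ on $\T$ for large $n$. By Proposition~\ref{prop:lln}(i)--(ii), \eqref{eq:laplace} and \eqref{eq:corrector},
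\[
\limsup\tfrac12[\Phi_n]^2\le\gamma^{-3}\J_\mu(w),\qquad\norm{\Phi_n}_{L^2}\to0.
\]
Thus $w_n=w-\Phi_n$ satisfies Definition~\ref{def:hom}(b).

\emph{Step 4: moments.} Let $N_n=\inf\{\norm w_{1/2}:w+\psi_n\le0\}$. On $\Omega_n$, use the construction of Step 3 with the constant $w=-\beta$, where $\beta\ge1$. Lemma~\ref{lem:first} and \eqref{eq:corrector} give $\E[\one_{\B_\beta}\norm{\Phi_n}_{1/2}^2]\le C\beta^3e^{-\gamma\beta}$. With Lemma~\ref{lem:barrier}, it follows that
\[
\Pp(\{N_n>C\beta\}\cap\Omega_n)\le C\beta e^{-\gamma\beta}.
\]
Outside $\Omega_n$, use $N_n\le C\norm{\psi_n}_\infty$. The moments of this supremum grow polynomially in $n$, while $\Pp(\Omega_n^c)\le\exp(-n^{3/2}/C)$. So $N_n$ has bounded moments. So does $\norm{R_n}_\infty$, by \eqref{eq:SZ}, \eqref{eq:specdiff} and Gaussian concentration. This proves (ii).
\end{proof}

\section{Application to the thermoelastic contact system}\label{sec:app}

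\subsection{The thermal displacement of the contact boundary}

With $\ell$ as in \eqref{eq:gap}, define $Z_\eps(t)=(\G\xi_\eps(t))_\nu/(\gamma\ell)$. The map $x\mapsto(\G x)_\nu$ is Hilbert--Schmidt from $L^2(D)$ to $H^{-1}(\T)$. Hence $Z_0(t)$ is well defined and predictable, and $Z_\eps(t)\to Z_0(t)$ in $L^2(\Omega;H^{-1})$.

\begin{lemma}\label{lem:elastic}
\begin{enumerate}[label=(\roman*)]
\item For each $t$, the fields $Z_\eps(t)$ and $(\G\xi_\eps(t))_\tau/(\gamma\ell)$ satisfy Assumption~\ref{ass:field} with
\[
\chi(y)=\frac2\pi\int_\R\frac{e^{-2y^2(1+\omega^2)}}{(1+\omega^2)^2}\,d\omega.
\]
\item Let $\mathcal Ew$ be the element of least norm in $V$ with normal trace $w\in H^{1/2}$. There is a constant $e_*>0$ such that $\norm{\mathcal Ew}_V^2=e_*[w]^2+O(\norm w_{L^2}^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c_*=\mu_0/(\lambda_0+\mu_0)$ and $m\ge1$. Direct substitution shows that
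\begin{gather*}
\frac{e^{-m\zeta}}{2\mu_0m}\bigl((c_*-m\zeta)\sin mz,\ -(1+c_*+m\zeta)\cos mz\bigr),\\
\frac{e^{-m\zeta}}{2\mu_0m}\bigl((1+c_*-m\zeta)\sin mz,\ -(c_*+m\zeta)\cos mz\bigr)
\end{gather*}
solve the homogeneous Lam\'e system. Their tractions on $\Gamma_C$ are $b=\nu\cos mz$ and $b=(\sin mz,0)$, respectively. Both have divergence $(\lambda_0+\mu_0)^{-1}e^{-m\zeta}\cos mz$. Their traces on $\Gamma_D$ have $H^{1/2}$ norm $O(e^{-m/2})$. They therefore differ from $\N b$ by $O(e^{-m/2})$ in $H^1$.

It follows that $p\mapsto(\N(p\nu))_\nu$ is a positive Fourier multiplier with symbol
\[
\mathsf n(m)=\frac{1+c_*}{2\mu_0|m|}+O(e^{-|m|/2}).
\]
Since $\N(p\nu)$ is orthogonal to $\{v:v_\nu=0\}$, we have $\norm{\mathcal Ew}_V^2=2\pi\sum_m|\hat w(m)|^2/\mathsf n(m)$. This proves (ii), with $e_*=2\pi\mu_0/(1+c_*)$.

For (i), use the reciprocity identity $\int_{\Gamma_C}b\cdot\G x=\alpha\int_Dx\diver\N b$. It shows that both spectra equal
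\[
\pi^{-1}\norm{e^{\eps^2\Delta}(e^{-m\zeta}\cos mz)}_{L^2(D)}^2+O(e^{-m/2}).
\]
Within the same error, we may replace $e^{-m\zeta}$ by $\sinh(m(1-\zeta))/\cosh m$. Put $\omega_i=(i+\frac12)\pi$. The integral of the latter function against $\cos\omega_i\zeta$ over $(0,1)$ is $m/(m^2+\omega_i^2)$. The main term thus becomes
\[
\sum_{i\in\mathbb Z}\frac{m^2e^{-2\eps^2(m^2+\omega_i^2)}}{(m^2+\omega_i^2)^2}=\frac{\chi(\eps m)}{2m}+O(e^{-m}).
\]
The equality is Poisson summation. Its error is uniform in $\eps$, because the integrand defining $\chi$ is analytic in $|\operatorname{Im}\omega|\le\frac12$ and is bounded there by $|1+\omega^2|^{-2}$. The required properties of $\chi$ follow from its formula.
\end{proof}

\subsection{The frozen frictionless problem}

Let $M_t=M_{Z_0(t)}$ be the critical chaos \eqref{eq:chaos}. With $m_\eps$ from Theorem~\ref{thm:hom}, set
\[
g_\eps^*=\gamma\ell\,m_\eps+\ell\log(2e_*\ell).
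\]
This has the form \eqref{eq:gap}. From now on, suppose that $g_\eps-g_\eps^*\to g\in[-\infty,\infty]$.

Let $P_{\eps,t}$ be the projection in $V$ onto $\{v:v_\nu+\gamma\ell Z_\eps(t)\le g_\eps\}$. For $g>-\infty$, put
\[
F_t(v)=\ell\int_\T e^{(v_\nu-g)/\ell}\,dM_t,\qquad P_tf=\operatorname*{arg\,min}_{v\in V}\Bigl(\frac12\norm{v-f}_V^2+F_t(v)\Bigr),
\]
with $F_t=0$ if $g=\infty$. The functional $F_t$ is proper, convex and lower semicontinuous. So $P_t$, like $P_{\eps,t}$, is well defined and nonexpansive.

By Lemma~\ref{lem:cap}(ii), the minimum value is an infimum over a fixed countable set of $v$ whose normal traces are trigonometric polynomials. Its gradient in $f$ is $f-P_tf$. Hence $P_tf$ is almost surely a Borel function of $(Z_0(t),f)$, and it is predictable whenever $f$ is.

We say that $v_\eps\rightharpoonup v$ \emph{in probability} if every sequence $\eps\to0$ has a subsequence along which $v_\eps\rightharpoonup v$ in $V$ almost surely.

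\begin{proposition}\label{prop:frozen}
Fix $t$. If $g>-\infty$, then for every $V$-valued random variable $f$,
\[
P_{\eps,t}f\rightharpoonup P_tf,\qquad\tfrac12\norm{P_{\eps,t}f-P_tf}_V^2\to F_t(P_tf)\qquad\text{in probability}.
\]
In this case $\E\norm{P_{\eps,t}0}_V^4+\E\norm{P_t0}_V^4\le C$ for small $\eps$, uniformly in $t$. If $g=-\infty$, then $\norm{P_{\eps,t}0}_V\to\infty$ in probability.
\end{proposition}

\begin{proof}
We omit $t$. First let $f$ be deterministic and $g\in\R$. Work with the copies $\tilde Z_\eps$, along a subsequence given by Theorem~\ref{thm:hom}. By \eqref{eq:shift},
\[
\tilde Z_\eps-\frac{g_\eps}{\gamma\ell}\leadsto M':=\frac{e^{-g/\ell}}{2e_*\ell}M_{\tilde Z_0},\qquad\text{and}\qquad e_*(\gamma\ell)^2\J_{M'}\Bigl(\frac{v_\nu}{\gamma\ell}\Bigr)=F(v).
\]
Suppose that $w=v_\nu/(\gamma\ell)$ is smooth, and take $w_n$ from Definition~\ref{def:hom}(b). Then $v+\gamma\ell\,\mathcal E(w_n-w)$ is admissible for $P_\eps$. Lemmas~\ref{lem:elastic}(ii) and \ref{lem:cap}(ii) give
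\begin{equation}\label{eq:limsup}
\limsup\tfrac12\norm{P_\eps f-f}_V^2\le\min_v\bigl(\tfrac12\norm{v-f}_V^2+F(v)\bigr).
\end{equation}
In particular, $P_\eps f$ is bounded. Suppose that $P_\eps f\rightharpoonup\bar v$ along a subsequence. Then
\[
\norm{P_\eps f-f}_V^2=\norm{\bar v-f}_V^2+\norm{P_\eps f-\bar v}_V^2+o(1).
\]
By Definition~\ref{def:hom}(a) and Lemma~\ref{lem:elastic}(ii), $\liminf\frac12\norm{P_\eps f-\bar v}_V^2\ge F(\bar v)$. Comparison with \eqref{eq:limsup} shows that $\bar v=Pf$ and that $\frac12\norm{P_\eps f-Pf}_V^2\to F(Pf)$. It also shows that \eqref{eq:limsup} holds as a limit, with equality.

The constraint set increases with the gap. As $g\to\infty$, the minimum in \eqref{eq:limsup} tends to zero. As $g\to-\infty$, it tends to infinity, because $\J_{M_{\tilde Z_0}}$ is positive and weakly lower semicontinuous. This settles the cases $g=\pm\infty$ for the copies. The statement for $g=-\infty$ depends only on the law of $Z_\eps$, so it is proved.

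For $g>-\infty$ we return to the original fields. The pair $(P_\eps f,\norm{P_\eps f}_V)$, with values in $L^2(D;\R^2)\times\R$, is a Borel function $\Psi_\eps$ of the obstacle. We have shown that $\Psi_\eps(\tilde Z_\eps)\to\Psi(\tilde Z_0)$ in probability, for a Borel function $\Psi$. Approximate $\Psi$, in probability under the law of $Z_0$, by a continuous function $\Psi'$ on $H^{-1}$. The law of $\Psi_\eps(Z_\eps)-\Psi'(Z_\eps)$ is the same on both spaces, and the obstacles converge in probability on both. Hence $\Psi_\eps(Z_\eps)\to\Psi(Z_0)$ in probability, which gives both limits.

Random $f$ are handled by approximation with simple random variables, since all the maps are nonexpansive. The moment bounds follow from Theorem~\ref{thm:hom}(ii), Fatou's lemma and stationarity.
\end{proof}

\subsection{Averaging of friction and of the nonmonotone response}

For a mild solution, put $\vartheta_\eps=x_\eps-\xi_\eps$ and $v_\eps=u_\eps-\G\xi_\eps$. Then
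\begin{equation}\label{eq:mild}
\vartheta_\eps(t)=h_\eps(t)+\int_0^te^{(t-s)A}Bv_\eps\,ds+\int_0^te^{(t-s)A}(C_0\vartheta_\eps+D_0v_\eps)\,dW,
\end{equation}
where
\[
h_\eps(t)=e^{tA}\vartheta^0+\int_0^te^{(t-s)A}(B\G\xi_\eps+r)\,ds+\int_0^te^{(t-s)A}\bigl((C_0+D_0\G)\xi_\eps+\sigma_0\bigr)\,dW.
\]
If $\mathcal K$ is a Hilbert--Schmidt operator defined on $L^2(D)$, then $\mathcal K\xi(s)$ is well defined, and
\[
\E\norm{\mathcal K(\xi_\eps(s)-\xi(s))}^2=\theta\norm{\mathcal K(e^{\eps^2\Delta}-I)}_{HS}^2\to0.
\]
This applies to $C_0+D_0\G$. It also applies to $e^{tA}B\G$, whose Hilbert--Schmidt norm is at most $Ct^{-1/2}$ because $D$ is two-dimensional. Thus $h_0$ is well defined. By Minkowski's inequality, the It\^o isometry and dominated convergence,
\begin{equation}\label{eq:h}
\sup_{t\le T}\E\norm{h_0(t)}_{L^2}^2<\infty,\qquad\sup_{t\le T}\E\norm{h_\eps(t)-h_0(t)}_{L^2}^2\to0.
\end{equation}

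\begin{lemma}\label{lem:friction}
If $g>-\infty$, then $v_\eps-P_{\eps,t}(\G\vartheta_\eps+\lambda-\bar\jmath\,\N\nu)\to0$ in $L^2([0,T]\times\Omega;V)$.
\end{lemma}

\begin{proof}
The left side of the inequality in \eqref{eq:system} is a continuous convex function of $w$, minimized over $K_\eps$ at $w=u_\eps$. Apply the convex sum rule and Clarke's theorem on integral functionals \cite[Theorem~2.7.5]{Clarke}. For almost every $(t,\omega)$ we obtain a traction $b$ such that
\[
v_\eps=P_{\eps,t}(\G\vartheta_\eps+\lambda-\N b),\qquad b_\tau\in k(|u_{\eps,\tau}|)\,\partial|\cdot|(u_{\eps,\tau}),\qquad b_\nu\in\partial j(u_{\eps,\nu}).
\]
Since $|b|\le C$, we have $\norm{v_\eps}_V\le\norm{P_{\eps,t}0}_V+C(1+\norm{\vartheta_\eps}_{L^2}+\norm\lambda_V)$. Gronwall's lemma, applied to \eqref{eq:mild}, gives $\E\int_0^T\norm{v_\eps}_V^2dt\le C$.

Define $b^*$ by
\[
b^*_\tau=k_\infty\sgn(\G\xi_\eps)_\tau,\qquad b^*_\nu=\bar\jmath+\tfrac12(j_+-j_-)\sgn(\G\xi_\eps)_\nu.
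\]
Let $E_\eps\subset\Gamma_C$ be the set where some component of $\G\xi_\eps$ has modulus at most $2n^{1/4}$. Outside $E_\eps\cup\{|v_\eps|>n^{1/4}\}$, Assumption~\ref{ass:contact} gives $b-b^*=o(1)$ uniformly. Hence
\[
\norm{b-b^*}_{L^2(\Gamma_C)}^2\le o(1)+C|E_\eps|+Cn^{-1/2}\norm{v_\eps}_V^2.
\]
By Lemma~\ref{lem:elastic}, both boundary components of $\G\xi_\eps/(\gamma\ell)$ are of type $(0,n)$. Their variances are $n+O(1)$, so $\E|E_\eps|\le Cn^{-1/4}$. The right side above therefore tends to zero in $L^1([0,T]\times\Omega)$.

By \eqref{eq:cov}, the correlation of either component at two distinct points tends to zero. The same is then true of its sign. So each Fourier coefficient of the bounded function $b^*-\bar\jmath\nu$ tends to zero in $L^2(\Omega)$. Since $\N$ is compact, $\E\norm{\N(b^*-\bar\jmath\nu)}_V^2\to0$, uniformly in $t$. The lemma follows because $P_{\eps,t}$ is nonexpansive.
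\end{proof}

\subsection{Convergence of the coupled system}

For $g>-\infty$, the limit system is
\begin{equation}\label{eq:limit}
\left\{
\begin{aligned}
\vartheta(t)&=h_0(t)+\int_0^te^{(t-s)A}Bv\,ds+\int_0^te^{(t-s)A}(C_0\vartheta+D_0v)\,dW,\\
v(t)&=P_t\bigl(\G\vartheta(t)+\lambda(t)-\bar\jmath\,\N\nu\bigr).
\end{aligned}
\right.
\end{equation}
Let $p_t$ be the measure \eqref{eq:law}, with $p_t=0$ if $g=\infty$. It is finite, since $\ell p_t(\T)=F_t(v(t))$. The Euler--Lagrange equation of the second line is
\begin{equation}\label{eq:EL}
a(\G\vartheta+\lambda-v,w)=\bar\jmath\int_\T w_\nu\,dz+\int_\T w_\nu\,dp_t\qquad\text{for all }w\in V\cap C^\infty(\overline D;\R^2).
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:heat} and \ref{ass:contact} hold. Let $(x_\eps,u_\eps)$ be any mild solutions of \eqref{eq:system}, and suppose that $g_\eps-g_\eps^*\to g$.

If $g\in(-\infty,\infty]$, then \eqref{eq:limit} has a unique predictable, square-integrable solution $(\vartheta,v)$, and the following hold.
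\begin{enumerate}[label=(\roman*)]
\item For every $0\le\beta<1$,
\[
\sup_{t\le T}\E\norm{x_\eps-\xi_\eps-\vartheta}_{L^2(D)}^2+\E\int_0^T\norm{u_\eps-\G\xi_\eps-v}_{H^\beta(D)}^2\,dt\to0.
\]
\item The contact forces converge. For every smooth $w\in V$,
\[
a(\G x_\eps+\lambda-u_\eps,w)\to\bar\jmath\int_\T w_\nu\,dz+\int_\T w_\nu\,dp_t\quad\text{in }L^2([0,T]\times\Omega).
\]
\item The elastic energy lost in the limit is $\ell$ times the total pressure:
\[
\tfrac12\norm{u_\eps-\G\xi_\eps-v}_V^2\to\ell\,p_t(\T)\quad\text{in }L^1([0,T]\times\Omega).
\]
This limit is positive almost everywhere if $g\in\R$, and it is zero if $g=\infty$.
\end{enumerate}
If $g=-\infty$, then $\norm{u_\eps-\G\xi_\eps}_V\to\infty$ in $dt\otimes\Pp$-measure.
\end{theorem}

\begin{proof}
The last assertion follows from $\norm{v_\eps}_V\ge\norm{P_{\eps,t}0}_V$ and Proposition~\ref{prop:frozen}.

Let $g>-\infty$. Substituting the second line of \eqref{eq:limit} into the first gives an equation for $\vartheta$. Its coefficients are predictable, globally Lipschitz, and square integrable at the origin. The contraction argument in the norm $(\E\int_0^Te^{-ct}\norm\cdot^2dt)^{1/2}$ with large $c$, as in \cite[Theorem~4.10]{SZH}, yields a unique solution.

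Put $f=\G\vartheta+\lambda-\bar\jmath\,\N\nu$ and $w_\eps=P_{\eps,t}f-P_tf$. By Lemma~\ref{lem:friction},
\begin{equation}\label{eq:split}
\norm{v_\eps-v-w_\eps}_V\le C\norm{\vartheta_\eps-\vartheta}_{L^2}+\delta_\eps,\qquad\text{where }\E\int_0^T\delta_\eps^2\,dt\to0.
\end{equation}
We have $\norm{w_\eps}_V\le\norm{P_{\eps,t}0}_V+\norm{P_t0}_V+2\norm f_V$. So $\norm{w_\eps}_V^2$ is uniformly integrable on $[0,T]\times\Omega$. For every compact operator $\mathcal K$ defined on $V$, Proposition~\ref{prop:frozen} then gives
\begin{equation}\label{eq:weak}
\E\int_0^T\norm{\mathcal Kw_\eps}^2dt\to0,\qquad\E\int_0^T\bigl|\tfrac12\norm{w_\eps}_V^2-\ell p_t(\T)\bigr|\,dt\to0.
\end{equation}
The operators $D_0$ and $e^{\eta A}B$, $\eta>0$, are compact. Moreover,
\[
\Bigl\lVert\int_0^te^{(t-s)A}Bw_\eps\,ds\Bigr\rVert_{L^2}^2\le2T\int_0^T\norm{e^{\eta A}Bw_\eps}_{L^2}^2\,ds+C\eta\int_0^T\norm{w_\eps}_V^2\,ds.
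\]
Letting $\eps\to0$ and then $\eta\to0$, we see that both convolutions of $w_\eps$ tend to zero in mean square, uniformly in $t$. Subtract \eqref{eq:limit} from \eqref{eq:mild}, and use \eqref{eq:h}, \eqref{eq:split} and the It\^o isometry. Uniformly in $t\le T$, we obtain
\[
\E\norm{\vartheta_\eps(t)-\vartheta(t)}_{L^2}^2\le o(1)+C\int_0^t\E\norm{\vartheta_\eps-\vartheta}_{L^2}^2\,ds.
\]
Gronwall's lemma gives the first limit in (i).

By \eqref{eq:split}, it follows that $v_\eps-v-w_\eps\to0$ in $L^2([0,T]\times\Omega;V)$. Taking for $\mathcal K$ the embedding of $V$ in $H^\beta$ completes the proof of (i). Taking $\mathcal K=a(\cdot,w)$ and using \eqref{eq:EL} gives (ii). The second limit in \eqref{eq:weak} gives (iii). Positivity holds because $M_t\ne0$ and $v_\nu$ is finite $M_t$-almost everywhere.
\end{proof}

\section{Conclusions}\label{sec:concl}

For a planar periodic layer, the contact model of \cite{SZH} has a nontrivial limit when its thermal noise approaches the fluctuation--dissipation law of the heat equation. Only the gap has to be renormalized. The limit does not depend on the friction bound, and it depends on the nonconvex potential only through $\bar\jmath$. The rigid foundation is replaced by the compliance law \eqref{eq:law}, whose coefficient is determined by the equilibrium temperature field at the same instant.

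We have not shown that the bounded deterministic term in \eqref{eq:gap} converges. That would require sharp asymptotics for the numbers $\mathcal I_n$ of Lemma~\ref{lem:peaks}. Curved contact boundaries, unbounded friction bounds and three-dimensional bodies also remain to be treated.

\end{document}
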